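# Worst-Case Acceleration of Q-Value Iteration by Long-Memory Heavy-Ball Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much momentum can accelerate Q-value iteration (QVI) for control when its coefficients may not depend on the transition kernel or the rewards. Let $H=1/(1-\gamma)$ be the effective horizon. For each $d\ge2$, we give a heavy-ball recursion with power-law memory whose constant coefficients depend only on $\gamma$ and $d$. On every Markov decision process (MDP) with at most $d$ states, and from every initial point, it reaches relative accuracy $\varepsilon$ in $O(H^{1/(1+\theta)}\log d\,\log(dH/\varepsilon))$ Bellman evaluations, where $\theta=\Theta(1/(d\log^2d))$. No mixing, reversibility or spectral assumption is needed. Conversely, for $\gamma\ge1/2$, every method that combines Bellman residuals with instance-independent scalar coefficients needs $\Omega(H^{1/(1+2/d)}\log(1/\varepsilon))$ evaluations. For such methods, the best gain in the horizon exponent is therefore of order $1/d$ up to a factor $\log^2 d$, and it takes effect only at horizons exponential in $d$. We also show that the joint spectral radius cannot detect this acceleration. On one two-state MDP, it is at least $1-4/H$ for every stationary finite-memory linear method.

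## 1 Introduction

Standard QVI applies the Bellman optimality operator $F$ repeatedly and needs order $H\log(1/\varepsilon)$ iterations. In convex optimization, momentum lowers the power of the condition number in the analogous bound. It is natural to ask whether it can lower the power of $H$ in control, where the greedy policy changes along the trajectory.

Lee (2026a) studies this question by writing heavy-ball QVI as a switched linear system (SLS). Under a gap condition on a projected switching family, he shows that sufficiently small momentum strictly decreases the joint spectral radius (JSR). The admissible momentum depends on the MDP, and the size of the improvement is not quantified.

We consider the heavy-ball recursion with several lags,
$$
Q_{k+1}=Q_k+\alpha\bigl(F(Q_k)-Q_k\bigr)+\sum_{j=1}^{k}\eta_j\,(Q_{k+1-j}-Q_{k-j}), \tag{1.1}
$$
where $\eta_j$ decays like $j^{-1-\theta}$ up to an exponential cutoff. We prove three results.

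1. **Acceleration.** One choice of coefficients, depending only on $(\gamma,d)$, converges globally at rate $1-\Omega(H^{-1/(1+\theta)}/\log d)$ on all MDPs with at most $d$ states, with $\theta=\Theta(1/(d\log^2d))$ (Theorem 6.1). The prefactor does not depend on the kernel, the rewards or the number of actions. The recursion can be run with $O(\log^2(dH))$ momentum buffers.
2. **A lower bound.** For $\gamma\ge1/2$, no method with instance-independent scalar coefficients can replace $\theta$ by a number larger than $2/d$, even with time-varying coefficients (Theorem 4.1).
3. **A barrier for the JSR.** On a fixed two-state MDP, the JSR certifies at most a fourfold increase of the gap $1-\gamma$ for any stationary finite-memory linear method (Theorem 7.1).

The third result shows that the first needs a different kind of certificate. Ours is a pair of convex functionals of the whole trajectory. They use the fact that all iterates come from the same operator $F$, which the arbitrary-switching model discards.

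The results concern worst-case exponents. Our constants are not optimized, and the upper bound improves on QVI only for extremely large $H$. We make no claim for the one-lag heavy-ball method. The lower bound does not apply to adaptive algorithms such as policy iteration.

## 2 Related Work

Goyal and Grand-Clément (2023) obtain a $\sqrt H$ dependence for Nesterov and heavy-ball evaluation of reversible policies, but their guarantees do not extend to control. They also prove a lower bound for first-order methods, valid while the iteration count is below the number of states. Farahmand and Ghavamzadeh (2021) introduce PID variants of value iteration. Akian et al. (2022) characterize spectra for which affine fixed-point iterations can be accelerated, and they reach control through policy iteration. They observe that these spectral conditions have no known nonlinear analogue. Lee (2026a,b) gives JSR certificates for control under a projected gap condition. To our knowledge, these and other published results do not give a fixed-coefficient method that is sublinear in $H$ uniformly over all $d$-state control problems.

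Other mechanisms give different guarantees. Anchoring reduces the Bellman residual at rate $O(1/k)$, which is optimal when the number of states may grow with $k$, but it does not improve the rate for the distance to the solution (Lee and Ryu 2023). Zurek and Chen (2026) obtain average-reward rates governed by an instance-dependent condition number. De La Vega and Farahmand (2026) use a surrogate model. Adaptive search methods have polylogarithmic dependence on $H$ in fixed dimension (Chen, Li and Yannakakis 2026), but they are not momentum recursions.

Several of our tools are classical:

- The lower bound applies the conformal-mapping theory of semi-iterative methods (Eiermann, Niethammer and Varga 1985) to the corner at $1$ of the eigenvalue region of stochastic matrices (Dmitriev and Dynkin 1946).
- Our weights are tempered fractional differences (Lubich 1986). The link between fractional order and spectral sectors for linear systems is due to Matignon (1996). We compress the weights by standard dyadic quadrature (see Jiang et al. 2017).
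- Comparing an iterate with an average of future iterates is the idea behind noncausal multipliers (Zames and Falb 1968). See Lessard, Recht and Packard (2016) for multipliers in optimization. Our continuation argument follows Megretski and Rantzer (1997).
- The maximal inequality uses the square-function method of Stein (1961). The JSR barrier uses the slit-plane argument of gain-margin theory (Tannenbaum 1980).

The Bellman residual is not a gradient, so a multiplier argument has no objective function to work with. Constructing a substitute is the main new step.

## 3 Preliminaries

### 3.1 Notation

Vector inequalities are componentwise, and $\mathbf 1$ is the all-ones vector. For $w\in\mathbb R^d$, put
$$\operatorname{top}(w):=\max\{0,w_1,\dots,w_d\}.$$
Cited facts are stated in Appendix A, and all proofs are in Appendix B.

### 3.2 Discounted Markov Decision Processes

Consider finite state and action sets $\mathcal S$ and $\mathcal A$, with $n=|\mathcal S||\mathcal A|$. Let $P\in\mathbb R^{n\times|\mathcal S|}$ be the transition matrix, $R\in\mathbb R^n$ the reward, and $\gamma\in(0,1)$ the discount factor. Define
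$$F(Q):=R+\gamma PV_Q,\qquad V_Q(s):=\max_aQ(s,a),$$
and let $Q^\star$ be the fixed point of $F$. For a deterministic policy $\pi$, let $(\Pi^\pi Q)(s):=Q(s,\pi(s))$.

**Definition 3.1.** An MDP has *latent dimension at most $d$* if $P=\Phi\Psi$ for row-stochastic matrices $\Phi\in\mathbb R^{n\times d}$ and $\Psi\in\mathbb R^{d\times|\mathcal S|}$.

Every MDP with at most $d$ states qualifies. The algorithm does not need to know the factorization.

**Definition 3.2.** A map $G:\mathbb R^d\to\mathbb R^d$ is of *Bellman type* if it preserves order, has convex coordinate functions, and is $\gamma$-Lipschitz in $\|\cdot\|_\infty$.

Since $x\le y+\operatorname{top}(x-y)\mathbf 1$, such a map satisfies
$$G(x)-G(y)\le\gamma\operatorname{top}(x-y)\mathbf 1. \tag{3.1}$$

### 3.3 Joint Spectral Radius

The JSR of a bounded matrix family $\mathcal H$ is
$$\rho(\mathcal H):=\lim_{k\to\infty}\ \sup_{A_i\in\mathcal H}\|A_k\cdots A_1\|^{1/k}.$$
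Every product of $t$ matrices from the convex hull of $\mathcal H$ has spectral radius at most $\rho(\mathcal H)^t$ (Jungers 2009, Chapter 1).

## 4 Fixed-Coefficient Methods as the Benchmark

We first determine how much acceleration can be hoped for.

**Definition 4.1.** A *fixed-coefficient method* is a recursion
$$Q_{k+1}=Q_k+\sum_{j=0}^kh_{kj}\bigl(F(Q_j)-Q_j\bigr)$$
whose real coefficients may depend on $\gamma$, $d$ and the target accuracy, but not on $P$, $R$ or $Q_0$.

This class contains relaxed, heavy-ball, Nesterov, PID and anchored iterations with any predetermined schedules. It also contains (1.1).

**Theorem 4.1.** *Let $d\ge2$ and $\gamma\ge1/2$. For every fixed-coefficient method and every $k$, there is an MDP with $d$ states and one action such that, with $Q_0=0\ne Q^\star$,*
$$\|Q_k-Q^\star\|_\infty\ge\exp\bigl(-4kH^{-d/(d+2)}\bigr)\|Q_0-Q^\star\|_\infty .$$

There is no restriction $k\le d$. If $d\ge\ln H$, then $H^{d/(d+2)}\ge e^{-2}H$. Hence logarithmically many states already limit these methods to a constant-factor speed-up. For fixed $d$, the theorem leaves room for a polynomial speed-up.

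## 5 Long-Memory Heavy-Ball QVI

Fix $d\ge2$ and set
$$
p:=50+4\log_2d,\qquad \theta:=\frac1{1000\,dp^2},\qquad \Gamma:=1000\,dpH,
$$
$$
r:=\bigl(1-(4H)^{-1/(1+\theta)}\bigr)^{1/p},\qquad \alpha:=\frac{1+\theta}2,\qquad \eta_j^\circ:=r^{2j}\left|\binom\theta j\right|.
$$
Weights $(\eta_j)_{j\ge1}$ are *admissible* if
$$\sum_{j\ge1}r^{-j}|\eta_j-\eta_j^\circ|\le\frac1{4\Gamma}. \tag{5.1}$$
Given any $Q_{\rm in}$, *long-memory heavy-ball QVI* sets $Q_0=F(Q_{\rm in})$ and runs (1.1) with this $\alpha$ and admissible weights. The tolerance in (5.1) permits a finite implementation.

**Proposition 5.1.** *There are admissible weights $\eta_j=\sum_{l=1}^La_ls_l^{j-1}$, with $a_l\ge0$, $s_l\in[0,1)$ and $L=O(\log^2(dH))$, that depend only on $(\gamma,d)$. For these weights, (1.1) becomes*
$$
Q_{k+1}=Q_k+\alpha(F(Q_k)-Q_k)+\sum_{l=1}^La_lU_k^l,\qquad U_{k+1}^l=s_lU_k^l+Q_{k+1}-Q_k,\qquad U^l_0=0.
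$$

We analyze (1.1) with a Bellman-type map $G$ on $\mathbb R^d$ in place of $F$. The proof of Theorem 6.1 reduces QVI to this case. After a translation, we may assume $G(0)=0$. Put $T:=(I+G)/2$.

For a vector or scalar sequence indexed by $\mathbb Z$, define
$$\|x\|:=\Bigl(\sum_{k\in\mathbb Z}r^{-pk}\|x_k\|_\infty^p\Bigr)^{1/p}.$$
Write $\|x\|_N$ when the sum is restricted to $k\le N$. Let $\mathcal X$ be the space of $\mathbb R^d$-valued sequences of finite norm. The shift $(Ex)_k:=x_{k+1}$ satisfies $\|E^jx\|=r^j\|x\|$. Therefore, the following power series converge in operator norm:
$$
B:=(I-r^2E^{-1})^\theta=I-\sum_{j\ge1}\eta_j^\circ E^{-j},\qquad \widehat B:=(I-E)^\theta .
$$
Define
$$
K:=I+\frac{(E-I)B}{1+\theta},\qquad Y:=I+(E-I)\widehat B=I-(I-E)^{1+\theta}.
$$
Both operators would equal $E$ at $\theta=0$. Their coefficients have the following signs.

**Lemma 5.1.**

*(a) $K=\sum_{j\le1}\kappa_jE^j$, where $\kappa_j\ge0$, $\sum_j\kappa_j=1$, $\sum_j\kappa_jr^j\le1$ and $\kappa_1=1/(1+\theta)$.*

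*(b) $Y=(1+\theta)E-\sum_{j\ge2}c_jE^j$, where $c_j\ge0$ and $\sum_jc_j=\theta$.*

Thus $K$ averages a trajectory over time. Up to a forcing term, the algorithm says that this average equals one relaxed Bellman step.

**Lemma 5.2.** *Let $(x_k)_{k\ge0}$ follow (1.1) for $G$ with admissible weights, and put $x_k=0$ for $k<0$. Then*
$$(Kx)_k=T(x_k)+f_k\qquad(k\in\mathbb Z), \tag{5.2}$$
*where $f_k=0$ for $k<-1$ and, for every $N\ge0$,*
$$\|f\|_N\le2\|x_0\|_\infty+\frac{\|x\|_N}{2\Gamma}.$$

## 6 Global Acceleration Certificate

We construct functionals that decrease when $x$ is replaced by $Kx$, by an amount that controls the Bellman residual. By convexity, their weighted sums can barely decrease when $x$ is replaced by $Yx$. Since $Kx$ and $Yx$ are close, the residual must be small.

The first two lemmas quantify this closeness.

**Lemma 6.1.** *For $x\in\mathcal X$,*
$$\|Yx-Kx\|\le2.1\,d^{1/p}p\,\theta\,\|Kx-x\|.$$

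**Lemma 6.2.** *For $h\in\mathcal X$, let $(Mh)_k:=\sup_{m\ge0}\|(K^mh)_k\|_\infty$. Then $\|Mh\|\le(3/\theta)^{2/p}\|h\|$.*

A *profile* is a bounded sequence $A=(A_m)_{m\ge0}$ in $\mathbb R^d$ with $A_0=0$. For $\lambda>0$, define
$$
Z_\lambda(A):=\sup_{m\ge0}\{\operatorname{top}(A_m)-\lambda m\},\qquad
\Lambda(A):=\sup_{m\ge1}\frac{\operatorname{top}(A_m)}m,
$$
$$
W(A):=(p-1)\int_0^\infty Z_\lambda(A)\,\lambda^{p-2}\,d\lambda .
$$
Here $Z_\lambda$ is the displacement in excess of speed $\lambda$. It is nonnegative and vanishes exactly when $\lambda\ge\Lambda(A)$. In particular, $W(A)\le\sup_m\|A_m\|_\infty^p$.

The next lemma is the key estimate. Its negative term arises because most speeds $\lambda$ are not close to any of the $d$ coordinates of $A_1$.

**Lemma 6.3.** *Let $A,A'$ be profiles and let $\delta\ge0$. Suppose that, for all $m\ge0$,*
$$\|A'_m-(A_{m+1}-A_1)\|_\infty\le\delta, \tag{6.1}$$
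$$2A'_m\le A_m+\bigl(\gamma\operatorname{top}(A_m)+2\delta\bigr)\mathbf 1. \tag{6.2}$$
*Then*
$$W(A')\le\frac{3+\gamma}4W(A)+\frac52\,\delta\,\Lambda(A')^{p-1}-\frac{\Lambda(A')^p}{8dp}.$$

We attach two profiles to each time $k$ of a sequence $x\in\mathcal X$:
$$A^+_m[x]_k:=T^m(x_k)-x_k,\qquad A^-_m[x]_k:=x_k-(K^mx)_k .$$
They detect positive and negative residuals, respectively, and both are bounded by $2(Mx)_k$. The second uses $K^m$ because $x_k-T^m(x_k)$ is concave in $x_k$, whereas the next lemma needs convexity.

**Lemma 6.4.** *Let $x\in\mathcal X$ and $y=Yx$. For either sign,*
$$
\sum_kr^{-pk}W(A^\pm[y]_k)\ge\frac{3+\gamma}4\sum_kr^{-pk}W(A^\pm[x]_k),
\qquad
\|\operatorname{top}(A_1^\pm[y])\|\ge r\,\|\operatorname{top}(A_1^\pm[x])\|,
$$
*and all these quantities are finite.*

The factor $(3+\gamma)/4$ is the same in Lemmas 6.3 and 6.4, so the terms in $W$ cancel after summation.

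**Proposition 6.1.** *Let $G$ be of Bellman type with $G(0)=0$, and let $x,f$ satisfy (5.2).*

*(a) If $x,f\in\mathcal X$, then $\|x\|\le\Gamma\|f\|$.*

*(b) If $x_k=0$ for $k<0$ and $f_k=0$ for $k<-1$, then $\|x\|_N\le\Gamma\|f\|_N$ for every $N$. No summability is assumed.*

This yields the main result.

**Theorem 6.1.** *Let $d\ge2$ and $\gamma\in(0,1)$. On every MDP of latent dimension at most $d$, and for every $Q_{\rm in}$ and $k\ge0$, long-memory heavy-ball QVI satisfies*
$$
\|Q_k-Q^\star\|_\infty\le4000\,dpH\,\exp\Bigl(-\frac{k}{4pH^{1/(1+\theta)}}\Bigr)\|Q_{\rm in}-Q^\star\|_\infty .
$$
*The same bound, relative to the error at $k=0$, holds when (1.1) is applied with these coefficients to any Bellman-type map on $\mathbb R^d$.*

Let $N_d(H,\varepsilon)$ be the least number of Bellman evaluations with which some fixed-coefficient method guarantees relative error $\varepsilon\in(0,1)$ on all MDPs with at most $d$ states and all initial points. Theorems 4.1 and 6.1 immediately give the following bounds.

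**Corollary 6.1.** *For $d\ge2$ and $H\ge2$,*
$$
\frac14H^{\frac1{1+2/d}}\ln\frac1\varepsilon\ \le\ N_d(H,\varepsilon)\ \le\ 2+4pH^{\frac1{1+\theta}}\ln\frac{4000\,dpH}\varepsilon .
$$

In fixed dimension, the method also improves on the $1/k$ residual rate of anchoring for undiscounted problems.

**Corollary 6.2.** *Suppose the latent dimension is at most $d$ and $F_1(Q):=R+PV_Q$ has a fixed point $Q^\dagger$. Fix a budget $k\ge2$ with $k>16p\ln k$, and set $H=(k/(16p\ln k))^{1+\theta}$. Apply the method to $F:=\gamma F_1+(1-\gamma)Q_{\rm in}$. Then, with $C_d$ depending only on $d$,*
$$\|F_1(Q_k)-Q_k\|_\infty\le C_d\Bigl(\frac{\ln k}k\Bigr)^{1+\theta}\|Q_{\rm in}-Q^\dagger\|_\infty .$$

## 7 Example

We now compare Theorem 6.1 with the JSR on a stopping problem. Let $\mathcal S=\mathcal A=\{1,2\}$, with state 2 absorbing. In state 1, action 1 stays and action 2 moves to state 2. The rewards are arbitrary.

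A *stationary finite-memory linear method* has the form
$$
\xi_{k+1}=(C\otimes I)\xi_k+b\otimes(F(Q_k)-Q_k),\qquad Q_k=(c^\top\otimes I)\xi_k,
$$
where $C\in\mathbb R^{q\times q}$ and $b,c\in\mathbb R^q$. We require a vector $\bar\xi$ with $C\bar\xi=\bar\xi$ and $c^\top\bar\xi=1$, so that $\bar\xi\otimes Q^\star$ is an equilibrium. The switching family of the error is
$$
\mathcal H:=\{C\otimes I+bc^\top\otimes(\gamma P\Pi^\pi-I):\pi\text{ deterministic}\}.
$$
For one-lag heavy-ball QVI, this is the family $\mathcal A^{\rm HB}$ of Lee (2026a). The recursion in Proposition 5.1 also has this form.

**Theorem 7.1.** *On this MDP, every stationary finite-memory linear method satisfies*
$$\rho(\mathcal H)\ge\frac{\gamma}{4-3\gamma}\ge1-\frac4H .$$

For the method of Proposition 5.1 with $d=2$, every actual trajectory converges at rate $1-\Omega(H^{-1/(1+\theta)})$. As $H\to\infty$, the JSR therefore misses a speed-up that is polynomial in $H$.

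## 8 Conclusion

Constant-coefficient momentum lowers the horizon exponent of QVI uniformly over all control problems with $d$ states. Among fixed-coefficient methods, the best gain in the exponent lies between $\Omega(1/(d\log^2d))$ and $2/(d+2)$. We leave open whether the factor $\log^2d$ can be removed. The proof uses convexity of the Bellman operator, so it does not cover stochastic games.

# Appendix

## A Auxiliary Facts

### A.1 Discrete Hilbert Transform

**Lemma A.1** (Bañuelos and Kwaśnicki 2019). *For $2\le p<\infty$, convolution with $(1/j)_{j\ne0}$ has norm $\pi\cot(\pi/(2p))\le2p$ on $\ell^p(\mathbb Z)$.*

As for any real operator on $\ell^p$, the norm is the same on complex sequences.

### A.2 Dominated Ergodic Theorem

**Lemma A.2** (Hopf–Dunford–Schwartz; Krengel 1985, §1.6). *If a positive linear operator $S$ has norm at most one on both $\ell^1(\mathbb Z)$ and $\ell^\infty(\mathbb Z)$, then*
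$$\Bigl\|\sup_{m\ge0}\Bigl|\frac1{m+1}\sum_{j=0}^mS^jg\Bigr|\Bigr\|_{\ell^2}\le2\|g\|_{\ell^2}.$$

### A.3 Exterior Map of a Regular Polygon

**Lemma A.3** (exterior Schwarz–Christoffel formula; Driscoll and Trefethen 2002). *Let $\Omega$ be the convex hull of the $d$th roots of unity, $d\ge2$. There is a conformal map $\psi$ from $\{|w|>1\}$ onto $\mathbb C\setminus\Omega$, continuous up to the unit circle, with $\psi(1)=1$ and*
$$\psi'(w)=c_\Omega(1-w^{-d})^{2/d},$$
*where $c_\Omega$ is the logarithmic capacity of $\Omega$.*

We have $c_\Omega\ge1/2$. Equality holds for $d=2$, and for $d\ge3$ the polygon contains a disc of radius $1/2$.

### A.4 Parameter Bounds

The parameters of Section 5 satisfy
$$
\theta<10^{-6},\qquad r\ge0.98,\qquad 1-r\ge\frac1{4pH^{1/(1+\theta)}},\qquad d^{1/p}(3/\theta)^{2/p}\le2. \tag{A.1}
$$
The first bound follows from $p\ge50$, the second from $r^p\ge1/2$, and the third from $1-r^p\le p(1-r)$. The last is equivalent to $9\cdot10^6d^3p^4\le2^{50}d^4$, which holds because $p\le66\,d^{1/4}$.

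## B Proofs of Main Results

### B.1 Proof of Theorem 4.1

With one action, $F(Q)-Q=(\gamma P-I)(Q-Q^\star)$. By induction,
$$Q_k-Q^\star=q_k(P)(Q_0-Q^\star),$$
where $q_k$ is a real polynomial of degree at most $k$, independent of $P$ and $R$, with $q_k(1/\gamma)=1$.

Choose $t>0$ with $\psi(e^t)=1/\gamma$. By Lemma A.3 and the inequality $d^{2/d}\ge1+2/d$,
$$
\frac2H\ge\frac1\gamma-1=c_\Omega\int_0^t\Bigl(2\sinh\frac{d\,\tau}2\Bigr)^{2/d}\mathrm d\tau\ge\frac12\,\frac{d^{2/d}}{1+2/d}\,t^{1+2/d}\ge\frac12t^{1+2/d}.
$$
Hence $t\le4H^{-d/(d+2)}$. The function $q_k(\psi(w))/w^k$ is analytic on $|w|>1$, including at infinity. The maximum principle gives $\mu\in\Omega$ with $|q_k(\mu)|\ge e^{-kt}$.

Write $\mu$ as a convex combination of powers of $e^{2\pi i/d}$. Let $P$ be the same combination of powers of the $d\times d$ cyclic permutation matrix. Then $P$ is stochastic and has eigenvalue $\mu$, so $\|q_k(P)\|_\infty\ge e^{-kt}$. Choose a nonzero real vector $Q^\star$ attaining this operator norm, and set $R=(I-\gamma P)Q^\star$. ∎

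### B.2 Proof of Proposition 5.1

The beta integral gives
$$\left|\binom\theta j\right|=\frac{\sin\pi\theta}\pi\int_0^1s^{j-1-\theta}(1-s)^\theta\,\mathrm ds.$$
Thus $r^{-j}\eta_j^\circ=\int t^{j-1}\nu(\mathrm dt)$ for a positive measure $\nu$ on $[0,r]$ of mass $r\theta\le1$.

Split $\nu$ among the intervals $[1-4h,1-2h]$ with $4h\in\{1,\frac12,\frac14,\dots\}$ and $4h\ge1-r$. These intervals cover $[0,r]$, and there are at most $1+\log_2(4pH)$ of them. By Carathéodory's theorem, each piece can be replaced by a positive measure on the same interval with at most $N$ atoms and the same moments of orders $0,\dots,N-1$. Call the resulting measure $\nu'$.

Expand $t^j$ to order $N-1$ around the midpoint $1-3h$. On the interval, the absolute remainders summed over $j\ge0$ are at most
$$
\sum_{m\ge N}h^m\sum_{j\ge m}\binom jm(1-3h)^{j-m}=\sum_{m\ge N}\frac{h^m}{(3h)^{m+1}}=\frac{3^{-N}}{2h}\le8pH\,3^{-N}.
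$$
Put $\eta_j:=r^j\int t^{j-1}\nu'(\mathrm dt)$. The left side of (5.1) is then at most $16pH\,3^{-N}$. Taking $N=\lceil\log_3(64pH\Gamma)\rceil$ gives admissible weights of the stated form. The buffer recursion follows from $U_k^l=\sum_{j=1}^ks_l^{j-1}(Q_{k+1-j}-Q_{k-j})$. ∎

### B.3 Proof of Lemma 5.1

The weights $\eta_j^\circ$ decrease to zero, and $\eta_1^\circ\le\theta$. Expansion gives
$$(1+\theta)K=E+(\theta-\eta_1^\circ)I+\sum_{j\ge1}(\eta_j^\circ-\eta_{j+1}^\circ)E^{-j}.$$
These coefficients are nonnegative and sum to $1+\theta$. Substituting $r$ for $E$ gives $\sum_j\kappa_jr^j=1-(1-r)^{1+\theta}/(1+\theta)\le1$.

For (b), write $(1-z)^{1+\theta}=1-(1+\theta)z+\sum_{j\ge2}c_jz^j$. The coefficients $c_j$ are nonnegative because $0<\theta<1$. Letting $z\uparrow1$ gives $\sum_jc_j=\theta$. ∎

### B.4 Proof of Lemma 5.2

Let $v=(E-I)x$, so that $v_{-1}=x_0$. For $k\ge0$, the recursion reads
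$$v_k=(1+\theta)(T(x_k)-x_k)+\sum_{j=1}^k\eta_jv_{k-j}.$$
Since $(1+\theta)(Kx-x)=Bv$ and $T(0)=0$, equation (5.2) holds with $f_k=0$ for $k<-1$ and
$$
(1+\theta)f_{-1}=x_0,\qquad (1+\theta)f_k=-\eta_{k+1}^\circ x_0+\sum_{j=1}^k(\eta_j-\eta_j^\circ)v_{k-j}\quad(k\ge0).
$$
The terms in $x_0$ have norm at most $2\|x_0\|_\infty$, because $\sum_jr^{-j}\eta_j^\circ=1-(1-r)^\theta\le1$. By (5.1), the remaining terms have truncated norm at most $\|v\|_{N-1}/(4\Gamma)\le\|x\|_N/(2\Gamma)$. ∎

### B.5 Proof of Lemma 6.1

All operators involved commute, so
$$Y-K=\bigl((1+\theta)\widehat BB^{-1}-I\bigr)(K-I).$$
The logarithmic series gives $\widehat BB^{-1}=e^{-\theta J}$, where
$$J:=\sum_{j\ge1}\frac{E^j-r^{2j}E^{-j}}j.$$

Consider scalar sequences first. Under the isometry $h_k\mapsto r^{-k}h_k$ onto $\ell^p$, the operator $J$ becomes, up to sign, convolution with $(r^{|j|}/j)_{j\ne0}$. The Poisson kernel expresses $r^{|j|}$ as an average of $e^{ijt}$ over $t$. Convolution with $e^{ijt}/j$ is isometrically conjugate to convolution with $1/j$. Hence Lemma A.1 gives $\|J\|\le2p$, and
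$$\|(1+\theta)e^{-\theta J}-I\|\le\theta+(1+\theta)(e^{2p\theta}-1)\le2.1\,p\theta .$$
The last step uses $p\ge50$ and $p\theta\le10^{-5}$.

For vector sequences, apply this bound to each coordinate and use $\|w\|_\infty^p\le\sum_i|w_i|^p\le d\|w\|_\infty^p$. ∎

### B.6 Proof of Lemma 6.2

Define $(Sg)_k:=\sum_j\kappa_jr^jg_{k+j}$. By Lemma 5.1, this operator satisfies the hypotheses of Lemma A.2. Since $r^2/z=\bar z$ on $|z|=r$, its Fourier symbol is
$$\kappa(z)=1-\frac{(1-z)(1-\bar z)^\theta}{1+\theta},\qquad|z|=r.$$

*Step 1: the symbol.* Put $\phi=|\arg(1-z)|\le\pi/2$. Then $|1-z|\le2\cos\phi$ and $|\arg(1-\kappa)|=(1-\theta)\phi$. Because $\theta<10^{-6}$,
$$|1-\kappa|\le\frac{2^\theta}{1+\theta}\,2\cos\phi\le\Bigl(1-\frac\theta4\Bigr)2\cos\phi$$
and
$$\cos((1-\theta)\phi)-\cos\phi\ge\theta\phi\sin((1-\theta)\phi)\ge\frac{\theta\phi^2}2\ge\theta(1-\cos\phi).$$
It follows that
$$
\frac{1-|\kappa|^2}{|1-\kappa|}=2\cos((1-\theta)\phi)-|1-\kappa|\ge2\theta(1-\cos\phi)+\frac\theta2\cos\phi\ge\frac\theta2 .
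$$

*Step 2: the $\ell^2$ bound.* Summation by parts gives
$$S^mg=\frac1{m+1}\sum_{j=0}^mS^jg+\frac1{m+1}\sum_{j=1}^mj\,(S^j-S^{j-1})g .$$
By Cauchy–Schwarz, the last term is bounded pointwise by $\bigl(\sum_{j\ge1}j\,|(S^j-S^{j-1})g|^2\bigr)^{1/2}$. By Plancherel's theorem and Step 1, this function has $\ell^2$ norm at most
$$\sup_{|z|=r}\frac{|1-\kappa|}{1-|\kappa|^2}\,\|g\|_{\ell^2}\le\frac2\theta\|g\|_{\ell^2}.$$
Together with Lemma A.2, this gives $\|\sup_m|S^mg|\|_{\ell^2}\le(3/\theta)\|g\|_{\ell^2}$.

*Step 3: the exponent $p$.* Let $a_k=r^{-k}\|h_k\|_\infty$. Positivity of the coefficients gives $r^{-k}\|(K^mh)_k\|_\infty\le(S^ma)_k$. Jensen's inequality gives $(S^ma)^{p/2}\le S^m(a^{p/2})$. Apply Step 2 to $g=a^{p/2}$. ∎

### B.7 Proof of Lemma 6.3

Write $\Lambda'=\Lambda(A')$. The claim is trivial if $\Lambda'=0$. Otherwise, fix $0<\lambda<\Lambda'$ and abbreviate $Z=Z_\lambda(A)$ and $Z'=Z_\lambda(A')>0$. Since $A'$ is bounded, there are $m\ge1$ and a coordinate $i$ with $Z'=A'_{m,i}-\lambda m$. Put $s:=A_{1,i}-\lambda$.

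By (6.1) at index $m$,
$$Z\ge A_{m+1,i}-\lambda(m+1)\ge Z'+s-\delta. \tag{B.1}$$
By (6.1) at index $m-1$,
$$A_{m,i}\le A'_{m-1,i}+A_{1,i}+\delta\le Z'+\lambda m+s+\delta .$$
Insert this bound and $\operatorname{top}(A_m)\le Z+\lambda m$ into coordinate $i$ of (6.2):
$$2(Z'+\lambda m)\le Z'+\lambda m+s+\gamma(Z+\lambda m)+3\delta .$$
Therefore,
$$Z'-s\le\gamma Z+3\delta. \tag{B.2}$$

Combine (B.1) and (B.2) with weights $(\frac34,\frac14)$ if $s\ge0$, and with weights $(\frac14,\frac34)$ otherwise. Let $D(\lambda)$ be the distance from $\lambda$ to $\{A_{1,1},\dots,A_{1,d}\}$. Since $|s|\ge D(\lambda)$ and $Z\ge0$, both cases give
$$Z_\lambda(A')+\frac12D(\lambda)\le\frac{3+\gamma}4Z_\lambda(A)+\frac52\delta. \tag{B.3}$$

Give $\lambda$ the probability density $(p-1)\lambda^{p-2}/\Lambda'^{\,p-1}$ on $(0,\Lambda')$. This density is at most $p/\Lambda'$, so $\Pr(D\le t)\le2dpt/\Lambda'$. Hence
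$$\mathbb E D\ge\int_0^{\Lambda'/(2dp)}\Bigl(1-\frac{2dpt}{\Lambda'}\Bigr)\mathrm dt=\frac{\Lambda'}{4dp}.$$
Take expectations in (B.3) and multiply by $\Lambda'^{\,p-1}$. The claim follows because $Z_\lambda(A')=0$ and $Z_\lambda(A)\ge0$ for $\lambda\ge\Lambda'$. ∎

### B.8 Proof of Lemma 6.4

Finiteness follows from the bounds $2Mx$ and $2My$ on the profiles and from Lemma 6.2.

By Lemma 5.1(b), $(1+\theta)Ex=y+\sum_{j\ge2}c_jE^jx$. This expresses $Ex$ as an absolutely convergent convex combination. The map $A_m^-$ is linear and commutes with shifts. The map $A_m^+$ acts pointwise in time and is coordinatewise convex, since a composition of order-preserving convex maps is convex. For either sign, we obtain
$$(1+\theta)A_m[x]_{k+1}\le A_m[y]_k+\sum_{j\ge2}c_jA_m[x]_{k+j}. \tag{B.4}$$

Apply $\operatorname{top}$, subtract $(1+\theta)\lambda m$, take the supremum over $m$, and integrate in $\lambda$. This gives
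$$(1+\theta)W(A[x]_{k+1})\le W(A[y]_k)+\sum_{j\ge2}c_jW(A[x]_{k+j}).$$
Multiply by $r^{-pk}$ and sum over $k\in\mathbb Z$. The first claim follows from
$$(1+\theta)r^p-\sum_{j\ge2}c_jr^{pj}=1-(1-r^p)^{1+\theta}=1-\frac1{4H}=\frac{3+\gamma}4.$$

For the second claim, apply $\operatorname{top}$ to (B.4) with $m=1$, take norms, and use
$$(1+\theta)r-\sum_{j\ge2}c_jr^j=1-(1-r)^{1+\theta}\ge r. \qquad ∎$$

### B.9 Proof of Proposition 6.1

**Part (a).** Put
$$u:=Kx-x,\qquad y:=Yx,\qquad e:=y-Kx,\qquad\delta:=2Me+2Mf.$$
Then $y_k=T(x_k)+e_k+f_k$. We check (6.1) and (6.2) for $A=A^\pm[x]_k$, $A'=A^\pm[y]_k$ and $\delta_k$.

*Plus sign.* Since $T$ is nonexpansive, $A'_m=T^m(y_k)-y_k$ differs from
$$T^{m+1}(x_k)-T(x_k)=A_{m+1}-A_1$$
by at most $2\|e_k+f_k\|_\infty\le\delta_k$. This is (6.1). By (3.1),
$$2(A_{m+1}-A_1)=A_m+G(T^m(x_k))-G(x_k)\le A_m+\gamma\operatorname{top}(A_m)\mathbf 1,$$
and (6.2) follows.

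*Minus sign.* From $y=Kx+e$, we get
$$A'_m=A_{m+1}-A_1+((I-K^m)e)_k,$$
which gives (6.1). From $y=T(x)+e+f$, we get
$$2A'_m=A_m+G(x_k)-(K^mG(x))_k+2((I-K^m)(e+f))_k .$$
The coefficients of $K^m$ form a probability distribution, so $(K^mG(x))_k\ge G((K^mx)_k)$ by Jensen's inequality. Now (3.1) gives (6.2).

*Summation.* Fix a sign and let $\Lambda'_k=\Lambda(A^\pm[y]_k)$. This sequence has finite norm because $\Lambda'\le2My$. Sum the inequality of Lemma 6.3 with weights $r^{-pk}$. By Lemma 6.4, the terms in $W$ can be dropped. Hölder's inequality then gives
$$\frac{\|\Lambda'\|^p}{8dp}\le\frac52\|\delta\|\,\|\Lambda'\|^{p-1},\qquad\text{so}\qquad\|\Lambda'\|\le20dp\|\delta\|.$$
Since $\operatorname{top}(A_1^\pm[y])\le\Lambda'$ and $r\ge0.98$, the second claim of Lemma 6.4 yields
$$\|\operatorname{top}(A_1^\pm[x])\|\le25dp\|\delta\|.$$

We have $A_1^+[x]=u-f$ and $A_1^-[x]=-u$. Adding the bounds for the two signs gives $\|u\|\le\|f\|+50dp\|\delta\|$. Lemmas 6.1 and 6.2, together with (A.1), give $\|\delta\|\le8.4\,p\theta\|u\|+4\|f\|$. Since $dp^2\theta=10^{-3}$,
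$$\|u\|\le0.42\|u\|+201dp\|f\|.$$
Consequently, $\|T(x)-x\|=\|u-f\|\le500dp\|f\|$. Finally, $\|T(w)\|_\infty\le\frac{1+\gamma}2\|w\|_\infty$ implies $\|w\|_\infty\le2H\|T(w)-w\|_\infty$. Hence $\|x\|\le\Gamma\|f\|$.

**Part (b).** For $s\in[0,1]$, the map $sG$ is of Bellman type and fixes zero. We prove the claim for all these maps by increasing $s$.

Equation (5.2) determines $x_{k+1}$ from $f_{-1},\dots,f_k$. For a given $s$, it therefore suffices to show that $f\in\mathcal X$ implies $x\in\mathcal X$. The truncated bound then follows by setting $f_k=0$ for $k>N$ and applying part (a).

For $s=0$, the equation is
$$\kappa_1Ex=\tfrac12x-\sum_{j\le0}\kappa_jE^jx+f.$$
By Lemma 5.1(a), $\kappa_1r\|x\|_N\le(\frac32-\kappa_1r)\|x\|_N+\|f\|$. Since $\kappa_1r>0.9$, the truncated norms are bounded, so $x\in\mathcal X$.

Suppose (b) holds for $sG$, and let $s<s'\le\min\{1,s+1/\Gamma\}$. A solution for $s'G$ with forcing $f\in\mathcal X$ is a solution for $sG$ with forcing $f+\frac{s'-s}2G(x)$. Thus
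$$\|x\|_N\le\Gamma\|f\|+\tfrac12\|x\|_N,$$
and again $x\in\mathcal X$. Finitely many such steps reach $s=1$. ∎

### B.10 Proof of Theorem 6.1

For a Bellman-type map, Lemma 5.2 and Proposition 6.1(b) give $\|x\|_N\le2\Gamma\|x_0\|_\infty+\frac12\|x\|_N$ for all $N\ge0$. Hence
$$\|x_k\|_\infty\le4\Gamma r^k\|x_0\|_\infty .$$
The bound on $1-r$ in (A.1) gives the stated rate.

For an MDP with $P=\Phi\Psi$, define
$$\iota(w):=R+\gamma\Phi w,\qquad G(w):=\Psi V_{\iota(w)}.$$
Then $G$ is of Bellman type on $\mathbb R^d$, and $F\circ\iota=\iota\circ G$. Put $w_0=\Psi V_{Q_{\rm in}}$ and $w^\star=\Psi V_{Q^\star}$. These satisfy
$$Q_0=\iota(w_0),\qquad Q^\star=\iota(w^\star),\qquad G(w^\star)=w^\star,\qquad\|w_0-w^\star\|_\infty\le\|Q_{\rm in}-Q^\star\|_\infty.$$
Since $\iota$ is affine, $Q_k=\iota(w_k)$, where $w_k$ follows (1.1) for $G$. Thus $\|Q_k-Q^\star\|_\infty\le\|w_k-w^\star\|_\infty$, and the first part applies. ∎

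### B.11 Proof of Corollary 6.2

The map $F$ is the discounted Bellman operator with reward $\gamma R+(1-\gamma)Q_{\rm in}$. Let $Q^\star$ be its fixed point, and put $\Delta=\|Q_{\rm in}-Q^\dagger\|_\infty$. Nonexpansiveness of $F_1$ gives $\|Q^\star-Q^\dagger\|_\infty\le\Delta$. Therefore, $\|Q_{\rm in}-Q^\star\|_\infty\le2\Delta$ and
$$\|F_1(Q^\star)-Q^\star\|_\infty=(1-\gamma)\|F_1(Q^\star)-Q_{\rm in}\|_\infty\le2\Delta/H.$$
For the chosen $H$, the exponential in Theorem 6.1 equals $k^{-4}\le H^{-2}$. Hence
$$\|F_1(Q_k)-Q_k\|_\infty\le2\Delta/H+2\|Q_k-Q^\star\|_\infty\le(2+16000\,dp)\Delta/H. \qquad ∎$$

### B.12 Proof of Theorem 7.1

We may assume $\rho(\mathcal H)<1$. Fix $\varrho\in(\rho(\mathcal H),1)$.

Let $e_{11}$ be the basis vector of the state-action pair $(1,1)$. Then $P\Pi^\pi e_{11}$ equals $e_{11}$ if $\pi(1)=1$, and it is zero otherwise. Thus $\mathbb R^q\otimes e_{11}$ is invariant under every mode. The convex hull of the restricted modes consists of the matrices
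$$C_s:=C-(1-\gamma+s)bc^\top,\qquad0\le s\le\gamma .$$
Put $h_t:=c^\top C_0^{t-1}b$. Since $(I-C_0)\bar\xi=(1-\gamma)b$,
$$\sum_{t\ge1}h_t=c^\top(I-C_0)^{-1}b=H. \tag{B.5}$$

Fix $t\ge1$. The matrices $C_sC_0^{t-1}$ have spectral radius at most $\varrho^t$. For $|z|<\varrho^{-t}$, the matrix determinant lemma therefore gives
$$
0\ne\frac{\det(I-zC_sC_0^{t-1})}{\det(I-zC_0^t)}=1+s\varphi(z),\qquad\varphi(z):=\sum_{l\ge1}h_{lt}z^l .
$$
This holds for all $s\in[0,\gamma]$, so $1+\gamma\varphi$ omits $(-\infty,0]$. Its principal square root has positive real part, equals $1$ at the origin, and has derivative $\gamma h_t/2$ there. By the Schwarz lemma for the half-plane, this derivative has modulus at most $2\varrho^t$. Hence $|h_t|\le4\varrho^t/\gamma$.

Summing over $t$ and using (B.5) gives $\gamma H\le4\varrho/(1-\varrho)$, that is, $\varrho\ge\gamma/(4-3\gamma)$. Let $\varrho\downarrow\rho(\mathcal H)$. Finally,
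$$1-\frac{\gamma}{4-3\gamma}=\frac{4(1-\gamma)}{4-3\gamma}\le\frac4H. \qquad ∎$$
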